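# PRIVATE SELECTION BY VOTING: THE OPTIMAL DISTORTION IN EVERY METRIC SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a sensitive dataset and $k$ public candidates in a metric space, we study the private selection of $m$ candidates whose empirical distribution is close to the data in 1-Wasserstein distance. Private Evolution and related methods access the data by *voting*: each record contributes a bounded vector, and only noisy sums are observed. Voting on a random tree is known to come within a factor $O(\log k)$ of the best selection. We determine, for every metric space and up to a constant factor, the best factor attainable by adaptive Gaussian voting with sample size polynomial in $m$ and $\log k$. It equals the largest stretch of an expander drawn in the space, with expansion measured by a higher eigenvalue. An iterative elimination mechanism attains it. For the converse, we turn any such expander into a clustered data distribution that votes cannot tell apart from an unclustered one. The optimal factor is $\Theta(\log k/\log\log k)$ for worst-case metrics and at most logarithmic in the dimension for every norm. The same invariant governs local differential privacy. We also exhibit spaces where iteration reduces the factor exponentially.

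## 1 INTRODUCTION

Training-free methods for differentially private (DP) synthetic data let a public generator propose records and use the sensitive data only to choose among them. The leading example is Private Evolution (PE) (Lin et al., 2023). In each round, every sensitive record votes for its nearest candidate, and Gaussian noise is added to the counts. Because this step only requires sums, it also suits federated deployments (Hou et al., 2024).

Anonymous (2026) isolated the selection step as a Wasserstein approximation problem. That work replaces the nearest-neighbor histogram by a histogram over the levels of a random tree. The privacy error then grows only logarithmically with the pool size $k$, but the optimal error is multiplied by a *distortion* of $O(\log k)$. The exponential mechanism has distortion 1, but it needs more access to the data than noisy sums provide.

This leaves open how much geometry a vote can exploit. The distortion might be an artifact of trees, or of using a single round. It might also be inherent to voting, in a way that depends on the metric. We settle this question. Our contributions are as follows:

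- We define an invariant $\Xi(\mathcal X,k)$ of a metric space $\mathcal X$ and prove that the optimal distortion of voting is $\Theta(\Xi(\mathcal X,k))$ for **every** $\mathcal X$ and $k$ (Theorem 3).
- We give a mechanism, *spectral voting*, that attains this distortion with privacy error nearly linear in $m/n$ (Theorem 1). The matching lower bound allows any number of adaptive rounds and unlimited computation (Theorem 2).
- We bound the invariant in the main cases. Its worst-case value is $\Theta(\log k/\log\log k)$, so random trees are nearly optimal for general metrics. For every norm it is $O(\log\dim\mathcal X)$, whatever the pool size.
- We show that iteration matters. On some pools, adaptive voting has distortion $O(\log\log k)$, while every one-round vote has distortion $(\log k)^{1/2-o(1)}$.

## 2 PRELIMINARIES

**Notation.** Let $(\mathcal X,d)$ be a metric space and $C\subset\mathcal X$ a public pool with at most $k$ points, where $k\ge2$. Write $\Delta$ for its diameter. For a dataset $D\in\mathcal X^n$, let $h_D$ be the empirical distribution of the records' nearest candidates. A size-$m$ multiset of $C$ is a vector $a\in\mathcal A_m$, with empirical distribution $q_a$. We write $W_1$ for the 1-Wasserstein distance and $\langle P,f\rangle=\sum_xP(x)f(x)$. Balls are closed, and neighboring datasets differ by replacing one record.

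**Problem statement.** As in Anonymous (2026), the benchmark is $\mathrm{OPT}_m(D)=\min_{a\in\mathcal A_m}W_1(h_D,q_a)$. A mechanism has *distortion* $\alpha\ge1$ and *privacy error* $\eta$ if its output $\hat a$ satisfies
$$\mathbb E\,W_1(h_D,q_{\hat a})\le\alpha\,\mathrm{OPT}_m(D)+\eta\Delta\qquad\text{for every }D. \tag{1}$$
Measuring error against $D$ itself adds only the unavoidable average distance from $D$ to $C$. We therefore identify each record with its nearest candidate.

**Voting mechanisms.** A voting mechanism runs for finitely many rounds. In round $j$, it uses its own randomness and the previous answers to choose a map $\varphi_j$ from records to a Euclidean space. It then observes
$$Y_j=\sum_{i=1}^n\varphi_j(x_i)+Z_j,\qquad Z_j\sim\mathcal N(0,I).$$
It has no other access to $D$. It has *budget* $\rho$ if $\sum_j\sup_x\|\varphi_j(x)\|^2\le\rho$ on every run. With a fixed schedule of per-round bounds, it is $2\rho$-zero-concentrated DP (Bun & Steinke, 2016). For $\varepsilon\le1$, this gives $(\varepsilon,\delta)$-DP with $\rho$ of order $\varepsilon^2/\log(1/\delta)$. PE is a voting mechanism, whichever generator and post-processing it uses.

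**Expanders in a metric space.** A *graph* on $C$ is a symmetric probability measure $G$ on $C\times C$, with marginal $\pi$. Let $1=\sigma_1(G)\ge\sigma_2(G)\ge\cdots$ be the absolute values of the eigenvalues of its random walk, padded with zeros. For an integer $K$ and $r,R>0$, we call $G$ a *$(K,r,R)$-expander* if:

1. every edge in its support has length at most $r$;
2. $\sigma_{K+1}(G)\le1/K$;
3. every set of diameter at most $R$ has $\pi$-mass at most $K^{-10}$.

Thus a short step destroys all but $K$ directions of information, although the vertices are spread far apart. We call $R/r$ the *stretch*. Let $\Xi_K(C)$ be the larger of 1 and the supremum of the stretches of such graphs. Define
$$\Xi(\mathcal X,k)=\sup\{\Xi_K(C):\ C\subset\mathcal X,\ |C|\le k,\ K\ge K_0\},\qquad K_0=\lceil\max\{c_0,\log k\}\rceil,$$
where $c_0$ is a sufficiently large universal constant.

We will use one consequence of condition 2. If $p\ge2/K$ and $J$ disjoint sets $S$ of positive mass each satisfy $G(S\times S)\ge p\,\pi(S)$, then
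$$J\le2K/p. \tag{2}$$
Indeed, their normalized indicators are orthonormal in $L^2(\pi)$, so Ky Fan's maximum principle gives $Jp\le K+J/K$.

**Related work.** Tree embeddings (Fakcharoenphol et al., 2003) underlie the private Wasserstein guarantees of Feldman et al. (2024) and Anonymous (2026). González Lara et al. (2025) and McMillan et al. (2026) analyze PE in Euclidean space. For the related clustering problems, constant factors are known in general metrics with a trusted curator (Ghazi et al., 2024), and in Euclidean space under local privacy (Chang et al., 2021).

Lower bounds for unstructured selection are known for pan-privacy and shuffling (Cheu & Ullman, 2021) and for noisy aggregation (Asi et al., 2026). Our indistinguishability tool, Lemma 8, follows the hybrid method of Cheu and Ullman. Feldman (2017) characterizes statistical query complexity in general, in terms of families of input distributions. Our contribution is to identify the geometric object that determines the distortion. We are not aware of an earlier result of this kind.

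The closest ideas come from near-neighbor search, where expansion yields lower bounds (Panigrahy et al., 2010) and its absence yields data-dependent partitions (Andoni et al., 2018). We replace partitions by vectors, using the link between large eigenvalues and local correlation exploited by Barak et al. (2011). Our one-round separation is in the spirit of the masked parity problem of Kasiviswanathan et al. (2011).

## 3 THE OPTIMAL DISTORTION OF VOTING

We first show that votes can locate clusters in any pool without expanders of large stretch. We then show that every such expander hides clusters from all votes.

### 3.1 Spectral voting

Fix a radius $r$. The aim is to find a point near each candidate that has many records within distance $r$. We maintain a set $S$ of surviving candidates and halve it in each round.

**Ballots.** If a ball of moderate radius holds more than a $1/K$ fraction of $S$, we keep its center and remove the ball. This uses no privacy budget. Once no such ball remains, a semidefinite program produces vectors $u(c)$ for $c\in S$ and $v(x)$ for $x\in C$, of norm at most 1, with
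$$\langle u(c),v(x)\rangle\ge\frac{K^{-1/(2t)}}{256}\ \text{ whenever }d(c,x)\le r,\qquad\sum_{c\in S}\mu(c)\,u(c)u(c)^\top\preceq\frac IK. \tag{3}$$
Here $t$ is a parameter, and $\mu$ is the uniform distribution on the survivors before the balls were removed. Lemma 7 shows that only an expander can obstruct (3).

**Elimination.** Record $x$ casts the vote $v(x)\otimes v(x)$. The noisy total estimates the score $\sum_i\langle u(c),v(x_i)\rangle^2$ of every survivor at once. By the first condition in (3), the center of a large cluster has a high score. By the second, the average score is low. We can therefore discard half of the survivors without losing such a center.

Repeating over radii gives a short list of points. We estimate their weights with one more histogram and round to a multiset. Algorithm 1 gives the full procedure.

**Theorem 1 (Guarantees for spectral voting).** *Let $t\ge2$ and $K\ge(2^{20}m)^{t/(t-1)}$ be integers, and let $0<\rho\le1$. Algorithm 1 is a voting mechanism with budget $\rho$, and*
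$$\mathbb E\,W_1(h_D,q_{\hat a})\le O\big(t\,\Xi_K(C)\big)\,\mathrm{OPT}_m(D)+O\!\left(\frac{t\,\Delta K\log^3(kn)}{n\sqrt\rho}\right).$$
*It does not need to know $\Xi_K(C)$. It runs in polynomial time except for its last step, which is a nonprivate selection problem.*

For any fixed $\gamma>0$, we can take $K=O(m^{1+\gamma}+\log k)$. The distortion is then $O_\gamma(\Xi(\mathcal X,k))$, and the privacy error is $m^{1+\gamma}/(n\sqrt\rho)$ up to logarithmic factors.

### 3.2 A matching lower bound

Suppose first that $\sigma_2(G)$ is tiny. Then the neighborhood of a random vertex is a tight cluster on which any fixed statistic has nearly the same mean as under $\pi$. This construction fails for our expanders, because their top $K$ eigenfunctions may reveal the vertex.

**Cancelling the visible part.** We instead mix $K^5$ random neighborhoods. Each is reweighted to fill part of the deficit that its predecessors leave relative to $\pi$, as seen through the top eigenfunctions. The weights are nonnegative. They are also computed from earlier centers only, so the spectral bound still applies to each new center. The mixture is clustered, yet every fixed statistic sees it as $\pi$.

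**Theorem 2 (Expanders defeat voting).** *Let $K\ge K_0$, and suppose $C$ carries a $(K,r,R)$-expander. There is a pool $C'\subset C$ with the following property for every integer $s\ge9$. If a voting mechanism on $C'$ with budget 1, output size $m=K^7$ and sample size $n=K^s$ has distortion $\alpha$ and privacy error $K^{-2}$, then $\alpha\ge R/(20sr)$.*

To combine the two bounds, let $\alpha_b(\mathcal X,k)$ be the infimum of the $\alpha$ with the following property. For every pool $C\subset\mathcal X$ with $|C|\le k$ and all $m,n$, some voting mechanism with budget 1 has distortion $\alpha$ and privacy error $(2m\log(2k))^b/n^{1/b}$. This asks only that the sample size be polynomial in $m$, $\log k$ and $1/\eta$.

**Theorem 3 (Characterization).** *There are universal constants $b_0,c_1$ such that, for every integer $b\ge b_0$, every metric space $\mathcal X$ and every $k\ge2$,*
$$\frac{\Xi(\mathcal X,k)}{c_1b^2}\ \le\ \alpha_b(\mathcal X,k)\ \le\ c_1\,\Xi(\mathcal X,k).$$

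In particular, allowing any fixed polynomial sample size improves on the distortion of spectral voting by at most a constant factor.

## 4 THREE REGIMES

We now bound the invariant. Proofs for this section are in Appendix C.

**Proposition 4 (Bounds on the stretch).** *Let $K\ge c_0$.*

*(a) Every pool has $\Xi_K(C)\le2\lceil\log k/\log K\rceil$. For large $k$, some metric spaces have $\Xi(\mathcal X,k)=\Omega(\log k/\log\log k)$.*

*(b) If $e^{-\lambda d}$ is a positive semidefinite kernel for all $\lambda>0$, as in $\ell_1$ and $\ell_2$, then $\Xi_K(C)\le6$.*

*(c) In every normed space, $\Xi_K(C)=O(\log(1+\dim\mathcal X))$. For the $\ell_p$ and Schatten-$p$ norms with $2\le p<\infty$, it is $O(p)$.*

| Space | Bound of Anonymous (2026) | Optimal distortion of voting |
|---|---|---|
| Worst-case metric | $O(\log k)$ | $\Theta(\log k/\log\log k)$ |
| Any norm | $O(\log k)$ | $O(\log\dim\mathcal X)$ |
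| $\ell_p$ or Schatten-$p$, $p\ge2$ | $O(\log k)$ | $O(p)$ |
| $\ell_1$ or $\ell_2$ | $O(\log k)$ | $\Theta(1)$ |

Table 1: Consequences of Theorem 3. The Euclidean value agrees with known results on private clustering.

**Voting suffices.** In $\ell_1$ and $\ell_2$, and for fixed $p$, voting matches the distortion of the exponential mechanism up to a constant.

**Voting fails.** On some pools, no vote can replace the exponential mechanism, even for $m=1$.

**Proposition 5.** *There is $c>0$ such that, for every large $k$, some pool of size $k$ has the following property. For all $m$ and $2\le n\le k^c$, every voting mechanism with budget 1 has expected error at least $c\Delta$ on some dataset with $\mathrm{OPT}_m(D)=O(\Delta\log n/\log k)$.*

Constant distortion with a small constant privacy error therefore needs $k^{\Omega(1)}$ records. The exponential mechanism needs $O(m\log k)$. When $n$ exceeds a suitable polynomial in $m\log k$, Theorem 1 with $K=\lfloor\sqrt n\rfloor$ matches the bound. The worst-case distortion at sample size $n$ is then $\Theta(1+\log k/\log n)$.

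**Voting succeeds only with iteration.** The next result separates one-shot selection from an iterative loop such as PE.

**Proposition 6.** *For integers $M\ge3$ and $L\ge2$, there is a pool with $k=2M^L$, diameter $M$, and $\Xi_K(C)=O(\log L)$ for all $K\ge c_0$. If $n\le e^{L/M^2}/7$, every one-round voting mechanism with budget 1 has expected error at least $M/4-1$ on some dataset with $\mathrm{OPT}_m(D)\le1$.*

Take $L=\lceil M^2\log^2M\rceil$. With $\operatorname{polylog}k$ records, one round has distortion at least $(\log k)^{1/2-o(1)}$, whereas spectral voting has distortion $O(\log\log k)$.

## 5 EXTENSIONS AND DISCUSSION

**Local privacy.** Theorem 3 also holds, with other constants, for interactive locally 1-DP protocols.

For the upper bound, a user with vote $v$ sends one draw from the standard Gaussian density multiplied by $1+\varepsilon_0\|v\|\operatorname{sign}\langle y,v\rangle$. The draw is sub-Gaussian with mean $\varepsilon_0\sqrt{2/\pi}\,v$. With $\Lambda$ as in Algorithm 1, the choice $\varepsilon_0=1/(6\Lambda^3)$ makes the protocol locally 1-DP. The proof of Theorem 1 applies with noise scale $O(\sqrt n/\varepsilon_0)$ and gives privacy error $O(tK\Lambda^6/\sqrt n)$.

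For the lower bound, only Lemma 8 needs replacing. A transcript's probability factors over users. Its likelihood ratio between $P^n$ and $\pi^n$ is therefore $\prod_i(1+\langle P-\pi,f_i\rangle)$, where $0\le f_i\le e$ depends only on the transcript and $\pi$. Since $1-\prod_i(1+z_i)\le\sum_i|z_i|$ for $z_i\ge-1$, the expected total variation distance is at most $en\zeta$.

**Laplace noise.** Both lower bounds of this form, Theorem 2 and Proposition 5, cover the hierarchical histogram of Anonymous (2026) for $\varepsilon\le1$. In that mechanism, the likelihood ratio for adding a record is at most $e$ and depends only on that record and the noise. Replacing the records one at a time again gives the bound $en\zeta$.

**Limitations and scope.** The characterization concerns information, not computation. Solving the last step exactly takes time exponential in $m$. Solving it in polynomial time by tree dynamic programming multiplies the error by $O(\log K+\log\log(kn))$. Theorem 1 gives concentrated DP rather than pure DP. Its constants are large, and we ran no experiments. The lower bounds do not apply to general mechanisms with a trusted curator.

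## 6 CONCLUSION

We determined the distortion that noisy voting must pay in private Wasserstein selection. Expanders are the only obstruction, and one mechanism is optimal up to a constant in every metric space.

Three questions remain: (1) whether the second eigenvalue alone determines $\Xi$ up to a constant, (2) which invariant characterizes one-round voting, and (3) whether good ballots can be found without enumerating the pool.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been independently refereed or machine-checked.

## REFERENCES

A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, and E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. *STOC*, 2018.

Anonymous. Private selection from public candidates with Wasserstein guarantees. Submitted to ICLR 2027, 2026.

H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.

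B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180, 1982.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

A. Chang, B. Ghazi, R. Kumar, and P. Manurangsi. Locally private k-means in one round. *ICML*, 2021.

A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.

J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *STOC*, 2003.

V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.

V. Feldman, A. McMillan, S. Sivakumar, and K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. *NeurIPS*, 2024.

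B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*, 2024.

T. González Lara, G. Fanti, and A. Ramdas. Private evolution converges. *NeurIPS*, 2025.

C. Hou et al. PrE-Text: Training language models on private federated data in the age of LLMs. *ICML*, 2024.

S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

Z. Lin, S. Gopi, J. Kulkarni, H. Nori, and S. Yekhanin. Differentially private synthetic data via foundation model APIs 1: Images. arXiv:2305.15560, 2023.

A. McMillan, K. Talwar, and F. Zhou. Understanding Private Evolution as learning-augmented clustering. arXiv:2609.36678, 2026.

A. Naor. A spectral gap precludes low-dimensional embeddings. *SoCG*, 2017.

R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.

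## A DETAILS ON SPECTRAL VOTING

### A.1 Algorithm

Put $\Lambda=\lceil\log_2(2kn)\rceil$, $\sigma^2=2\Lambda^3/\rho$ and $B=2\sigma\sqrt\Lambda$. At radius $r$, a record is *active* if it is farther than $r$ from every settled candidate.

**Algorithm 1** Spectral voting

1. Initialize $F$ with one arbitrary candidate.
2. For each $r=\Delta2^{-j}$, $j=1,\dots,\Lambda$, mark all candidates unsettled. For $N=n,n/2,n/4,\dots$, as long as $N\ge KB$, run one *phase*. A phase sets $S=C$ and repeats the following up to $\Lambda$ times, stopping if $S$ is empty.
   - **(a)** Let $s=|S|$ and $\mu(c)=1/s$. Try each distance $R$ occurring in $C$, including 0, in increasing order and on a fresh copy of $S$. While a radius-$R$ ball centered in $S$ holds more than $s/K$ points of $S$, remove it. Accept the first $R$ for which (3) is feasible on the remainder.
   - **(b)** For that $R$, add the removed balls' centers to $F$ and mark the removed points settled.
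   - **(c)** Release $Y=\sum_{i\text{ active}}v(x_i)\otimes v(x_i)+\mathcal N(0,\sigma^2I)$.
   - **(d)** Keep in $S$ only those $c$ with $\langle Y,u(c)\otimes u(c)\rangle\ge3N/K$.
3. Release the nearest-neighbor counts on $F$ with $\mathcal N(0,2/\rho)$ noise. Divide by $n$, and let $\nu$ be the closest probability vector in $\ell_1$.
4. Return $\hat a\in\arg\min_{a\in\mathcal A_m}W_1(\nu,q_a)$.

### A.2 Existence of ballots

**Lemma 7.** *Let $K\ge4$ and write $\Xi=\Xi_K(C)$. Let $\mu$ be a measure on $S\subset C$ of total mass at most 1. If every set of diameter at most $100t\Xi r$ has $\mu$-mass at most $1/K$, then (3) is feasible.*

*Proof.* **Duality.** The second condition of (3) is a linear matrix inequality in the Gram matrix of the vectors, so it defines a convex set $\mathcal G$. Call $(c,x)\in S\times C$ *near* if $d(c,x)\le r$. We will show that, for all probability measures $w$ on near pairs, $\xi$ on $S$ and $\xi'$ on $C$, some member of $\mathcal G$ satisfies
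$$\mathbb E_w\langle u(c),v(x)\rangle\ge\theta/64,\qquad\mathbb E_\xi\|u\|^2\le1,\qquad\mathbb E_{\xi'}\|v\|^2\le1, \tag{4}$$
where $\theta=K^{-1/(2t)}$.

This suffices. Consider the open convex set in which all near inner products exceed $\theta/128$ and all squared norms are below 2. A hyperplane separating it from $\mathcal G$ would give measures $w,\xi,\xi'$ contradicting (4). So the two sets meet, and dividing the vectors by $\sqrt2$ gives (3).

**Removing dense balls.** Give each $c\in S$ its marginal mass under $w$, and put $R_0=3t\Xi r$. While some ball of radius $R_0$ has remaining mass above $K^{-10}/4$, consider the concentric balls $B_i$ of radii $R_0+2ri$, for $0\le i\le22t$. Since $K^{-10}/4\ge K^{-11}=\theta^{22t}$, some $B_i$ has at least $\theta$ times the remaining mass of $B_{i+1}$. Declare the remaining points of $B_i$ a *cell*, and delete the remaining points of $B_{i+1}$.

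The cells are more than $2r$ apart. Each has diameter at most $94t\Xi r$, and hence $\mu$-mass at most $1/K$.

Suppose the deleted mass is at least $1/2$. Let $u$ be the $j$-th basis vector on cell $j$, and let $v$ be the same vector on the points within $r$ of that cell. Set all other vectors to zero. This is a member of $\mathcal G$ with $\mathbb E_w\langle u,v\rangle\ge\theta/2$, so (4) holds.

**The spread-out case.** Otherwise, restrict $w$ to the pairs whose first point was not deleted. These have mass at least $1/2$. Repeatedly delete any row $c$ of remaining mass below $(\mu(c)+\xi(c))/16$, and any column $x$ of remaining mass below $\xi'(x)/8$. This removes mass at most $1/4$.

Let $w'$ be the normalized remainder. On their supports, its marginals satisfy
$$w'_1\ge(\mu+\xi)/16,\qquad w_2'\ge\xi'/8.$$
Every set of diameter at most $R_0$ has $w_1'$-mass at most $K^{-10}$.

Walk back and forth along $w'$ for $2t$ steps, starting from $w_1'$. The endpoints form a graph with marginal $w_1'$ and edges of length at most $2tr$. Its nonzero eigenvalues are the $2t$-th powers of the singular values of the conditional expectation operator of $w'$. Since $R_0>2tr\,\Xi$, this graph must violate condition 2. Thus $w'$ has at least $K$ singular values above $\theta$.

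Let $f_i$ and $g_i$, for $i\le K$, be the corresponding orthonormal singular functions, extended by zero. Set
$$u=\frac{(f_i)_{i\le K}}{4\sqrt K},\qquad v=\frac{(g_i)_{i\le K}}{4\sqrt K}.$$
The bounds on the marginals give $\sum_c\mu(c)u(c)u(c)^\top\preceq I/K$ and both norm bounds in (4). Finally, $\mathbb E_w\langle u,v\rangle\ge\frac14\cdot\frac\theta{16}$. □

### A.3 Proof of Theorem 1

**Privacy.** There are $\Lambda$ radii, at most $\Lambda$ phases per radius, and at most $\Lambda$ rounds per phase. Each vote has norm at most 1. Step 2 thus uses budget at most $\Lambda^3/\sigma^2=\rho/2$, and step 3 uses $\rho/2$.

**Noise.** Given the past, each score has Gaussian error of variance at most $\sigma^2$. The probability that any error exceeds $B$ in absolute value is at most $2k\Lambda^3e^{-2\Lambda}\le1/n$. That event contributes at most $\Delta/n$ to the expected error. We now assume it does not occur, so every score is accurate to within $B\le N/K$.

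**One phase.** Let $F^*$ be the support of an optimal multiset, and let $o_r$ count the records farther than $r$ from $F^*$. Suppose at most $N$ records are active when the phase starts.

By (3), the true scores in a round sum to at most $sN/K$. Each candidate kept has true score at least $2N/K$, so at most $s/2$ are kept. Hence $S$ is empty by the end of the phase.

Consider the round in which some $c\in F^*$ leaves $S$. If $c$ is settled, no record within $r$ of it remains active. Otherwise its true score is below $4N/K$. Each active record within $r$ contributes at least $2^{-16}K^{-1/t}$ to that score. The number of such records is therefore at most $2^{18}N/K^{1-1/t}\le N/(4m)$. The phase ends with at most
$$N/4+o_r\le\max\{N/2,\,2o_r\}$$
active records.

At a fixed radius, the number of active records never increases. By induction it is at most $\max\{N,2o_r\}$ before phase $N$, and at most $KB+2o_r$ at the end.

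**Summing over radii.** By Lemma 7, step (a) accepts some $R\le100t\Xi r$. Every inactive record is therefore within $\alpha_0r$ of $F$, where $\alpha_0=101t\Xi$.

For a record $x$ with $d(x,F)>\alpha_0\Delta2^{-\Lambda}$, take the largest radius $r$ with $\alpha_0r<d(x,F)$. Then $x$ stayed active at that radius, and $d(x,F)\le2\alpha_0r$. Consequently,
$$\sum_id(x_i,F)\le n\alpha_0\Delta2^{-\Lambda}+\sum_{r:\ \alpha_0r<\Delta}2\alpha_0r\,(KB+2o_r).$$
We have $\sum_rr\,o_r\le2\sum_id(x_i,F^*)\le2n\,\mathrm{OPT}_m(D)$. Also $\Xi=O(k)$, by the proof of Proposition 4(a), which holds for every $K\ge2$. The right side is thus at most
$$8\alpha_0n\,\mathrm{OPT}_m(D)+4\Delta KB+O(t\Delta).$$

**Utility.** Each round adds fewer than $K$ points to $F$, so $|F|\le1+K\Lambda^3$. It follows that
$$\mathbb E\,W_1(h_D,\nu)\le8\alpha_0\,\mathrm{OPT}_m(D)+O\!\left(\frac{t\Delta K\Lambda^3}{n\sqrt\rho}\right).$$
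The triangle inequality and the choice of $\hat a$ give $W_1(h_D,q_{\hat a})\le\mathrm{OPT}_m(D)+2W_1(h_D,\nu)$.

**Runtime.** Step 2 solves at most $k^2\Lambda^3$ semidefinite programs of dimension at most $2k$. Solving them approximately changes only constants. Restricting step 4 to multisets of $F$ loses at most a factor of 2. That restricted problem can be solved by enumeration, or within an expected factor $O(\log|F|)$ by the tree dynamic program of Anonymous (2026). □

## B DETAILS ON THE LOWER BOUND

### B.1 Indistinguishability

We use Borell's (1982) reverse hypercontractive inequality in the following form. If $U,V$ are standard Gaussian vectors with coordinatewise correlation $1/2$, and $f,g\ge0$, then
$$\mathbb E[f(U)^2g(V)^2]\ge(\mathbb Ef(U))^2(\mathbb Eg(V))^2. \tag{5}$$

**Lemma 8.** *Let $\pi$ be a distribution on a finite set, and let $P$ be a random distribution on that set. Suppose $\mathbb E\langle P-\pi,f\rangle^2\le\zeta^2\|f\|_{L^2(\pi)}^2$ for every fixed $f$. Then every voting mechanism $\mathcal M$ with budget 1 satisfies*
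$$\mathbb E_P\,\mathrm{TV}\big(\mathcal M(P^n),\mathcal M(\pi^n)\big)\le151\,(n^2\zeta)^{2/5}.$$

*Proof.* Fix $P$. In each round, generate a second answer $Y_j'$ from the same sum with fresh noise $Z_j'$. The mechanism never sees it. Let $\varphi,Y,Y',Z,Z'$ denote concatenations over all rounds, and define
$$\ell_a(x;z)=\exp\big(\langle z,\varphi(x)\rangle-\tfrac a2\|\varphi(x)\|^2\big),\qquad F_a(z)=\langle P-\pi,\ell_a(\cdot;z)\rangle.$$

We need two facts. First, $\mathbb E_gF_5(z+\sqrt3g)=F_2(z)$ for an independent standard Gaussian $g$. Second, suppose each block $z_j$ is $\mathcal N(0,aI)$ given the past. Then $\mathbb E\,\ell_a(x;z)^2\le e^a$, because $\exp(2\langle z,\varphi(x)\rangle-2a\|\varphi(x)\|^2)$ is the final value of a mean-one martingale.

Let $\Psi(z)=\mathbb E_gF_5(z+\sqrt3g)^2$. For a parameter $\beta>0$, let $\mathcal E$ be the event $\Psi(Y-Y')\le\beta^2$.

**Replacing one record.** Consider a run with record $i$ absent and each other record drawn independently from $P$ or from $\pi$. Inserting record $x$ multiplies the joint density of the other records and $(Y,Y')$ by $\ell_2(x;Z+Z')$. Switching the law of record $i$ between $P$ and $\pi$ therefore changes the probability of any transcript event intersected with $\mathcal E$ by at most
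$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|F_2(Z+Z')|\big], \tag{6}$$
computed in the run without that record.

Condition on everything except $Z'$. It remains standard Gaussian, and $Y-Y'=Z-Z'$. Under this conditioning, put
$$p=\Pr(\mathcal E),\qquad M_1=\mathbb E|F_2(Z+Z')|,\qquad M_2^2=\mathbb EF_2(Z+Z')^2.$$
Apply (5) with $U=-Z'$ and $V=(U+\sqrt3g)/2$, followed by Jensen's inequality:
$$\beta^2p\ \ge\ \mathbb E\big[\mathbf 1_{\mathcal E}\,F_5(Z+2V)^2\big]\ \ge\ p^2\big(\mathbb E|F_5(Z+2V)|\big)^2\ \ge\ p^2M_1^2.$$
Thus $\sqrt p\,M_1\le\beta$. The conditional value of (6) is at most $\min\{M_1,\sqrt p\,M_2\}\le\sqrt{\beta M_2}$. Since $\mathbb EM_2^2\le2e^2<16$, the quantity (6) is at most $2\sqrt\beta$.

**Replacing all records.** Summing over $i$ bounds the total variation distance by $2n\sqrt\beta+\Pr_{\pi^n}(\mathcal E^c)$.

In the run on $\pi^n$, the function $f=\ell_5(\cdot\,;Z-Z'+\sqrt3g)$ does not depend on $P$, and $\mathbb E\|f\|_{L^2(\pi)}^2\le e^5$. Markov's inequality gives $\mathbb E_P\Pr_{\pi^n}(\mathcal E^c)\le e^5\zeta^2/\beta^2$. Taking $\beta=(\zeta^2/n)^{2/5}$ completes the proof. □

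### B.2 Proof of Theorem 2

Throughout, $K\ge c_0$ is large.

**Localization.** There is a random partition of $C$ into parts of diameter $O(r\log k)$ that separates each pair at distance at most $r$ with probability at most $1/2$ (Fakcharoenphol et al., 2003). Fix an outcome that keeps at least half of $G$ inside parts.

The parts with $G(S\times S)\ge\pi(S)/4>0$ hold edge mass at least $1/4$. By (2), there are at most $8K$ of them. One such part $S$ therefore has $G(S\times S)\ge1/(32K)$.

Within $S$, repeatedly delete any vertex $x$ whose remaining degree is below $\pi(x)/16$. This removes edge mass at most $\pi(S)/8$, so at least $1/(64K)$ remains. Normalize the remaining graph, and let $C'$ be its vertex support.

The new normalized adjacency matrix is a principal submatrix of the old one, multiplied on both sides by a diagonal matrix of norm at most 4. Renaming the new graph $G$ and its marginal $\pi$, we have:

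- $\sigma_{K+1}(G)\le16/K\le K^{-1/2}$;
- every set of diameter at most $R$ has mass at most $64K^{-9}$;
- $\Delta'=\operatorname{diam}C'=O(r\log k)\le K^2r/6$.

**The visible part.** Put $T=4s+6$ and $\lambda=K^{-T/2}$. Let $H$ be the $T$-step transition matrix of $G$. Let $f_1=1,f_2,\dots,f_K$ be orthonormal eigenfunctions for its $K$ eigenvalues $\lambda_i$ of largest absolute value. Define
$$W(c,x)=\sum_{i\le K}\lambda_if_i(c)f_i(x),\qquad\mathrm{lev}(x)=\sum_{i\le K}f_i(x)^2.$$
The matrix $E(c,x)=H(c,x)-W(c,x)\pi(x)$ has operator norm at most $\lambda$ on $L^2(\pi)$. Moreover, with $c\sim\pi$,
$$\mathbb E\,\mathrm{lev}(c)=K,\qquad\mathbb EW(c,x)=1,\qquad\mathbb EW(c,x)^2\le\mathrm{lev}(x).$$

Let $\chi(c,x)$ indicate that $\mathrm{lev}(c)\le K^5$ and $\mathrm{lev}(x)\le K^3$. By Cauchy–Schwarz, $|\chi W|\le K^4$.

**The mixture.** Let $J=K^5$ and $\theta=K^{-4}$. Draw $c_1,\dots,c_J$ independently from $\pi$. Starting from $\delta_0=1$, set
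$$\delta_j(x)=\delta_{j-1}(x)\big(1-\theta\chi(c_j,x)W(c_j,x)\big),$$
$$Q(x)=\sum_{j=1}^J\theta\,\chi(c_j,x)\,\delta_{j-1}(x)\,H(c_j,x)+\delta_J(x)\pi(x).$$
Every $\delta_j$ is nonnegative, so $Q$ is a nonnegative measure. Its $j$-th summand is supported within $Tr$ of $c_j$.

Suppose $\mathrm{lev}(x)\le K^3$. Since $\Pr(\mathrm{lev}(c)>K^5)\le K^{-4}$, Cauchy–Schwarz gives $\mathbb E_c[\chi W]\ge1-K^{-1/2}\ge3/4$. Hence
$$\mathbb E_c(1-\theta\chi W)^2\le1-\tfrac32\theta+\theta^2K^3\le1-\theta,$$
and $\mathbb E\,\delta_j(x)^2\le(1-\theta)^j$. The other points $x$ have $\delta_j(x)=1$ and total mass at most $K^{-2}$. Thus $\mathbb E\,\delta_j(x)^2\le1$ everywhere, and
$$\mathbb E\langle\pi,\delta_J\rangle\le e^{-K/2}+K^{-2}\le2K^{-2}. \tag{7}$$

**The mixture looks like $\pi$.** Telescoping the recursion for $\delta_j$ gives
$$Q(x)-\pi(x)=\theta\sum_{j=1}^J\chi(c_j,x)\,\delta_{j-1}(x)\,E(c_j,x).$$
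Fix $f$. The center $c_j$ is independent of $\delta_{j-1}$, and $\chi$ is a product of two indicators. The contribution of term $j$ to $\langle Q-\pi,f\rangle$ therefore has second moment at most
$$\theta^2\lambda^2\,\mathbb E\|\delta_{j-1}f\|_{L^2(\pi)}^2\le\theta^2\lambda^2\|f\|_{L^2(\pi)}^2.$$
Since $J\theta=K$, Minkowski's inequality gives $\mathbb E\langle Q-\pi,f\rangle^2\le K^2\lambda^2\|f\|_{L^2(\pi)}^2$.

Let $P=Q/Q(C')$ if $Q(C')\ge1/2$, and let $P=\pi$ otherwise. Taking $f=1$ shows that the second case has probability at most $4K^2\lambda^2\le K^{-2}$. In the first case,
$$\langle P-\pi,f\rangle=\frac{\langle Q-\pi,\ f-\langle\pi,f\rangle\rangle}{Q(C')}.$$
Lemma 8 therefore applies with $\zeta=2K\lambda$. Since $n^2\zeta=2K^{-2}$, the expected total variation distance is at most $1/10$.

**The optimum is small.** Draw $D\sim P^n$. By (7), the expected fraction of records farther than $Tr$ from $\{c_1,\dots,c_J\}$ is at most $5K^{-2}$. Move every record to its nearest center, and round the $J$ weights to multiples of $1/m$. The rounding moves mass at most $J/m=K^{-2}$. Hence
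$$\mathbb E\,\mathrm{OPT}_m(D)\le Tr+6K^{-2}\Delta'\le(T+1)r.$$

**The output is far.** Let $U$ be the set of points within $R/2$ of the output. It is a union of $m$ sets of diameter at most $R$, so $\pi(U)\le64K^{-2}$.

In the run on $\pi^n$, the set $U$ is independent of $P$, so $\mathbb EP(U)\le64K^{-2}+\zeta$. In the run on $P^n$, this expectation grows by at most $1/10$.

There are at most $k^m$ possible sets $U$. Hoeffding's maximal inequality gives
$$\mathbb E\max_U\big(h_D(U)-P(U)\big)\le\sqrt{m\log k/(2n)}\le K^{-1/2}.$$
Thus $\mathbb E\,h_D(U)\le1/2$, and $\mathbb E\,W_1(h_D,q_{\hat a})\ge R/4$.

The guarantee (1) now yields $R/4\le\alpha(4s+7)r+r$, which implies $R\le20s\alpha r$. □

### B.3 Proof of Theorem 3

For the upper bound, apply Theorem 1 with $t=2$ and $K=\max\{K_0,2^{40}m^2\}$. The distortion is $O(\Xi(\mathcal X,k))$. The privacy error is $O(m^2\log^4(2k)/\sqrt n)$, which is within the allowance once $b_0$ is large.

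For the lower bound, take any $(K,r,R)$-expander with $K\ge K_0$. With $m=K^7$, we have $2m\log(2k)\le K^9$. For $s=b(9b+2)$ and $n=K^s$, the allowed privacy error is therefore at most $K^{-2}$. Theorem 2 gives $\alpha_b(\mathcal X,k)\ge R/(220b^2r)$. Take the supremum and use $\alpha_b\ge1$. □

## C PROOFS FOR SECTION 4

### C.1 Proof of Proposition 4

Let $G$ be a $(K,r,R)$-expander.

**(a)** Let $t=\lceil\log k/\log K\rceil$, and let $H$ be the $t$-step transition matrix. Reversibility and Cauchy–Schwarz give
$$K+1\ge\operatorname{tr}H^2=\sum_x\pi(x)\sum_y\frac{H(x,y)^2}{\pi(y)}\ge\sum_x\frac{\pi(x)}{\pi(B(x,tr))},$$
where $B(x,tr)$ is the ball of radius $tr$ around $x$. Some such ball has mass at least $1/(K+1)$, so $R<2tr$.

For the lower bound, take a regular graph of constant degree on $k$ vertices with $\sigma_2\le1/2$, under its path metric. Its $\lceil\log_2K_0\rceil$-step walk satisfies conditions 1 and 2 with $r=O(\log\log k)$. Since the degree is bounded, condition 3 holds with $R=\Omega(\log k)$.

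**(b)** Let $\kappa(x,y)=K^{-d(x,y)/(2r)}$. As an operator on $L^2(\pi)$, it is positive semidefinite with trace 1. Expanding in the eigenbasis of $G$ gives
$$K^{-1/2}\le\mathbb E_G\,\kappa\le\sqrt{K\,\mathbb E_{\pi\times\pi}\kappa^2}+1/K.$$
If $R\ge6r$, then $\mathbb E_{\pi\times\pi}\kappa^2\le K^{-10}+K^{-3}$, a contradiction.

**(c)** The *conductance* of a graph is the minimum of $G(S\times S^c)/\pi(S)$ over sets with $0<\pi(S)\le1/2$. Say that a space has *cutting constant* $\Gamma\ge1$ if the following holds for every $r$. Every graph with edges of length at most $r$ and conductance at least $1/100$ puts mass at least $1/4$ on some set of diameter at most $\Gamma r$.

Andoni et al. (2018), building on Naor (2017), show that any such graph in a normed space puts mass at least $1/2$ on a ball of radius $O(r\log(1+\dim\mathcal X))$. For $\ell_p$ and Schatten-$p$ with $2\le p<\infty$, they obtain radius $O(pr)$. It therefore suffices to prove $\Xi_K\le\Gamma$.

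Suppose $R\ge\Gamma r$. Write $e(S)=G(S\times S)$ and $\beta=K^{-3}$. If $e(S)>2\beta$, the normalized restriction of $G$ to $S$ gives mass at most $K^{-7}$ to each set of diameter at most $\Gamma r$. Its conductance is thus below $1/100$. So $S$ splits into $S_1,S_2$ such that, with $v=G(S_1\times S)\le e(S)/2$,
$$0.99v\le e(S_1)\le v,\qquad e(S_2)\ge e(S)-1.01v.$$

Starting from $C$, split until every part has $e(S)\le2\beta$. Consider the potential
$$\sum_Se(S)\max\{e(S),\beta\}^{-1/6}.$$
It starts at 1. It never decreases, because $0.99\cdot2^{1/6}>1.01$. At the end, therefore, $\sum_Se(S)\ge K^{-1/2}$.

The parts with $e(S)\ge\frac12K^{-1/2}\pi(S)>0$ hold edge mass at least $\frac12K^{-1/2}$, so there are at least $K^{5/2}/4$ of them. By (2), there are at most $4K^{3/2}$. This is a contradiction. □

### C.2 Proof of Proposition 5

Use the constant-degree graph from Section C.1(a). Its diameter is $\Theta(\log k)$, and the average distance from any vertex is $\Omega(\log k)$.

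Draw a uniform vertex $z$, and let $P$ be the law of a $T$-step walk from $z$. Lemma 8 applies with $\zeta=2^{-T}$. A suitable $T=O(\log n)$ makes the expected total variation distance smaller than any chosen constant. Hence $\mathbb E\,W_1(\delta_z,q_{\hat a})=\Omega(\Delta)$, where $\delta_z$ is the point mass at $z$.

On the other hand, $\mathrm{OPT}_m(D)\le W_1(h_D,\delta_z)\le T$. For $n\le k^c$ with $c$ small, the triangle inequality completes the proof. □

### C.3 Proof of Proposition 6

Let $\mathcal L=\{Mz:z\in\mathbb Z^L,\ \sum_iz_i\text{ even}\}$, and let $C=\mathbb Z^L/\mathcal L$ with the quotient $\ell_\infty$ metric. It has $2M^L$ points and diameter $M$. Each point $c$ is at distance $M$ from $c'=c+Me_1$.

**The stretch is small.** The projection onto the torus $(\mathbb Z/M)^L$ is 1-Lipschitz and two-to-one. Drawing each cycle on a circle embeds the torus in a normed space of dimension $2L$, with distortion at most $\pi/2$.

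Projecting a graph does not decrease its conductance. By the result quoted in Section C.1(c), a graph with edges of length at most $r$ and conductance at least $1/100$ has half of its projected mass on a set of diameter $O(r\log L)$. Two balls of radius $O(r\log L)$ cover the preimage of that set. So $C$ has cutting constant $O(\log L)$, and $\Xi_K(C)=O(\log L)$.

**One round fails.** Let $P_c$ be the law of $c$ plus a uniform element of $\{0,1\}^L$. The characters of $C$ are $x\mapsto e^{i\pi\langle\xi,x\rangle/M}$, where the integers $\xi_j$ all have the same parity. Only the odd ones distinguish $c$ from $c'$. The noise multiplies each of these by a factor of modulus at most $\cos(\pi/2M)^L\le e^{-L/M^2}$. For uniform $c$, Parseval's identity gives
$$\mathbb E_c\langle P_c-P_{c'},f\rangle^2\le4e^{-2L/M^2}\,\mathbb E_cf(c)^2.$$

In a single round, the likelihood ratio $\ell_1(\cdot;Z)$ for inserting a record is independent of the data and has second moment at most $e$. Replacing the records one at a time gives
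$$\mathbb E_c\,\mathrm{TV}\big(\mathcal M(P_c^n),\mathcal M(P_{c'}^n)\big)\le2\sqrt e\,n\,e^{-L/M^2}\le\tfrac12.$$

Every output $q$ satisfies $W_1(\delta_c,q)+W_1(\delta_{c'},q)\ge M$. Its expected distance from the true center is therefore at least $M/4$. Since $\mathrm{OPT}_m(D)\le W_1(h_D,\delta_c)\le1$, the claim follows. □
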